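# Comparing Link Representations through Their Signatures: A Short Proof of the Corrected $k_\phi$-$k_\rho$-$m$ Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k_\phi$-$k_\rho$-$m$ framework of Lachi et al. compares message-passing link models by the power of their encoders, their pooling radius and their depth. We revisit its main theorem. As printed, the theorem cannot be proved: its claim about automorphic endpoints is correct, but each of its three comparisons between models has a small counterexample. We state the missing hypotheses and give a short proof of the corrected theorem, based on one observation about colors and one count of edges. We then ask whether these hypotheses are needed, and show that none can be deleted. For distance-labeled models of positive depth, we determine the expressiveness order exactly: a layer can replace a hop of radius, but no radius can replace a layer.

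## 1 Introduction

Graph Neural Networks (GNNs) are commonly analyzed by comparison with the Weisfeiler–Lehman (WL) tests [2, 3]. Links present a further obstacle. A model that only combines the embeddings of two endpoints confuses links whose endpoints are automorphic [4, 5, 6]. Methods such as SEAL [5], ELPH [6] and NCN [7] therefore also aggregate over nodes near the link.

Lachi et al. [1] placed these methods in a common framework. Their main result, Theorem 3.2, gives criteria for one model to be more expressive than another, and the resulting hierarchy has been used in later work [8]. We know of no proof other than theirs, which treats each criterion by a separate argument. Its central step, that extra layers compensate for a smaller radius, is asserted without justification and fails for sum aggregation.

This note does not prove the theorem in its printed generality, because that statement is false. We do three things instead. **First**, we give a *short proof of a corrected theorem*, which keeps all the original conclusions and the inequality between radius and depth. **Second**, we give *counterexamples* to the printed statement and to the deletion of each added hypothesis. **Third**, we derive an *exact hierarchy* for distance-labeled models. We also give a reading under which the printed statement holds word for word, although it then says nothing about the parameters.

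Our ingredients have precedents. Replacing a network by the colors it computes is the method of [2, 3]. Counting edges between consecutive distance layers is classical for distance-regular graphs [9]. The closest result for GNNs is due to Zhang et al. [10, Theorem 4.4]: in node-marked subgraph GNNs, global aggregation adds nothing to the corresponding local aggregation. Our counting step is a round-by-round analogue for links. Our cycle examples use two known facts: multi-hop neighborhood sizes escape 1-WL [11], and NCN reduces to a pure GNN when there are no common neighbors. Ferrini et al. [12] illustrate the latter on a cycle.

## 2 Preliminaries

**Definition 2.1** (*link, ball*). Graphs are finite, simple and undirected, with $n$ nodes and node features $X$. We write $N(i)$ for the neighbors of $i$. A **link** is any pair of nodes $e=(u,v)$. We set $d_e(i)=\min(d(i,u),d(i,v))$ and define the **ball** $B_m(e)=\{i: d_e(i)\le m\}$.

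**Definition 2.2** (*automorphic*). An **automorphism** is a node permutation preserving edges and features. Links $(u,v)$ and $(u',v')$ are **automorphic** if an automorphism maps $\{u,v\}$ to $\{u',v'\}$. They have **automorphic endpoints** if some automorphism maps $u$ to $u'$ and some automorphism maps $v$ to $v'$.

Feature preservation is explicit in [12] and tacit in [1]. Without it, the features alone could separate automorphic nodes.

**Definition 2.3** (*more expressive*). A **model** is a class of functions assigning vectors to links in graphs. It **separates** two links of a graph if one of its functions takes different values on them. We write $M_1\le M_2$ if $M_2$ separates every pair of non-automorphic links that $M_1$ separates.

**Definition 2.4** (*determines*). Fix a graph and its features. For quantities $\alpha,\beta$ depending on a link and possibly a node, $\alpha$ **determines** $\beta$, written $\alpha\to\beta$, if $\beta=T(\alpha)$ for a map $T$ independent of the link and the node.

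**Definition 2.5** (*colors*). Given node labels $y$, the **1-WL colors** are

$$c^0_y(i)=y(i),\qquad c^{l+1}_y(i)=\big(c^l_y(i),\ \{\!\{c^l_y(j): j\in N(i)\}\!\}\big).$$

We write $\chi^k_y(i)$ for the sequence of colors that $k$-WL assigns to $(i,\dots,i)$ over all rounds.

We use three elementary properties of WL colors (see [13]). They hold in both usual numberings of the hierarchy.

- **(W1)** Colors are invariant under label-preserving isomorphisms.
- **(W2)** If $y'\to y$, then $c^{l'}_{y'}\to c^l_y$ for $l'\ge l$, and $\chi^{k'}_{y'}\to\chi^k_y$ for $k'\ge k$.
- **(W3)** The color $\chi^3_y(i)$ determines whether $i$ lies on a triangle.

## 3 The Expressive Power of Link Models through Their Signatures

We recall the framework and the claims made for it, and then state the corrected theorem.

### 3.1 The framework and the original claims

**Definition 3.1** (*$k_\phi$-$k_\rho$-$m$ framework* [1]). A model belongs to the **framework** if its functions have the form

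$$F(e)=\mathrm{COMB}\Big(g\big(\phi(u,X),\phi(v,X)\big),\ \mathrm{AGG}\big\{\psi\big(\rho(i,h_e),p_e(i)\big): i\in B_m(e)\big\}\Big).\tag{1}$$

Here $\phi$ and $\rho$ are node encoders with the power of $k_\phi$-WL and $k_\rho$-WL. The model specifies the labels $h_e(i)$ given to $\rho$ and the pairwise information $p_e(i)$ read by $\psi$. As in the proof in [1], $m=0$ means that the AGG term is absent.

The braces in (1) are written as a set in [1], but the architectures considered there sum over a multiset. We treat both the **set reading** and the **multiset reading**, using the same one for the two models being compared.

If $k_\rho=1$ and $\rho$ has a fixed number $l$ of layers, put $\kappa_e=c^l_{h_e}$. Otherwise put $\kappa_e=\chi^{k_\rho}_{h_e}$. Then $\chi^{k_\phi}_X$ determines the output of $\phi$, and $\kappa_e$ determines the output of $\rho$. This is the meaning of their WL power, and for fixed $l$ it follows by induction on the layers.

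Let indices $1,2$ refer to models $M_1,M_2$ of the framework. Theorem 3.2 of [1] claims the following.

- **(P0)** A model with $m=0$ does not separate links with automorphic endpoints.
- **(P1)** If $m_1=0<m_2$ and COMB is injective, then $M_1\le M_2$, for any $k_{\phi,1}$ and $k_{\phi,2}$.
- **(P2)** If $k_{\rho,1}=k_{\rho,2}=1$ and $m_1+l_1\le m_2+l_2$, then $M_1\le M_2$.
- **(P3)** If $m_1=m_2$ and $k_{\rho,1}\le k_{\rho,2}$, then $M_1\le M_2$.

### 3.2 A Corrected Comparison Theorem

Any such comparison needs an assumption that $M_2$ uses its inputs, since (1) allows $g$ and $\psi$ to be zero. We make the usual one, which [1] uses tacitly when passing from different colors to different outputs.

**Definition 3.2** (*injective model*). A model is **injective** if, for each graph with features, it contains a function with two properties:

- $\phi$ and $\rho$ assign distinct vectors to distinct values of $\chi^{k_\phi}_X$ and $\kappa_e$, respectively;
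- $g$, $\psi$, AGG and COMB are injective on the finitely many arguments that occur as the link varies.

For example, encode colors by one-hot vectors, let $\psi$ scale by $(n+1)^t$ on the $t$-th value of $p$, let AGG be the sum, and let $g$ and COMB concatenate. The multiplicities are then the base-$(n+1)$ digits of the sum.

**Theorem 3.3.** *Claim (P0) holds for every $k_\phi$. Moreover, let $M_1$ be any model of the framework, and let $M_2$ be an injective one with $k_{\phi,1}\le k_{\phi,2}$. Then $M_1\le M_2$ in each of the following cases.*

1. *$m_1=0$.*
2. *$k_{\rho,1}=k_{\rho,2}=1$, $m_1+l_1\le m_2+l_2$, $h_2\to(h_1,p_1)$, and at least one of the following holds:*
   - *(a) the set reading is used and $m_2\le m_1$;*
   - *(b) $h_2\to d_e$ and $1\le l_1\le l_2$.*
3. *$m_1=m_2$, $k_{\rho,1}\le k_{\rho,2}$, $h_2\to h_1$, $(h_2,p_2)\to p_1$, and the number of layers of $M_2$ is not fixed.*

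*In cases 2 and 3 both radii are positive, so that $\rho$ is present.*

The proof is in Appendix A. The idea is that a model sees a link only through its *signature*: the endpoint colors and the colors in the ball. Comparing models then amounts to recovering one signature from another. Only case 2 takes work. There we recover the colors just outside the ball from the neighbor lists inside it, dividing out the number of times each node is listed.

Several of the hypotheses are already used in [1]. The argument there for (P2) works with sets and assumes $m_1>m_2$, as in case 2(a). The argument for (P3) lets $M_2$ use more layers. Both give the two models the same labels and omit $\psi$. Case 2(b) goes further, covering sum aggregation and either order of the radii.

## 4 Are the Additional Hypotheses Needed?

We first refute the printed comparisons, and then determine how far radius and depth can be exchanged. All proofs are in Appendix A.

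### 4.1 Counterexamples

**Proposition 4.1.** *The following hold.*

1. *In both readings, (P1), (P2) and (P3) fail, even for injective models with the same $h$ and $p$.*
2. *In the multiset reading, (P2) fails even if, in addition, $k_{\phi,1}=k_{\phi,2}$, $m_1>m_2$ and $l_1\le l_2$.*
3. *ELPH with radius 2 and exact counts separates two links that NCN separates at no depth.*
4. *Theorem 3.3 becomes false if any one of the hypotheses added to (P1)–(P3) is deleted.*

Item 3 contradicts Theorem 3.3(4) of [1], which is derived there from (P2). The failure therefore affects the architectures that motivated the framework.

### 4.2 An Exact Hierarchy for Distance-Labeled Models

Fix any $k_\phi$. Let $D(m,l)$ be an injective model with radius $m\ge1$, $k_\rho=1$, $l$ layers, constant $p$, and labels $h_e(i)=(X(i),d_e(i))$. Up to a shift by one, this is the labeling assigned to SEAL in Table 1 of [1].

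**Theorem 4.2.** *In both readings, for $l_1\ge1$,*

$$D(m_1,l_1)\le D(m_2,l_2)\iff l_1\le l_2\ \text{ and }\ m_1+l_1\le m_2+l_2 .$$

*When the comparison fails, it fails on two links with automorphic endpoints.*

### 4.3 Unrestricted Labels

One could instead identify a model with *all* functions of the form (1) having given parameters, letting $h$ range over arbitrary maps of the graph and the link. Call such a model **unrestricted**.

**Proposition 4.3.** *If $M_2$ is unrestricted and $m_2\ge1$, then $M_1\le M_2$ for every $M_1$. Hence (P0)–(P3) hold word for word for unrestricted models.*

Under this reading all models of positive radius are equally expressive, so it yields no hierarchy among them.

## 5 Conclusion

Once its hypotheses are supplied, the $k_\phi$-$k_\rho$-$m$ theorem follows from comparing signatures and counting the edges that leave a ball. The quantity $m+l$ does not order link models by itself. With distance labels and positive depth, the pair $(l,\,m+l)$ orders them exactly.

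**Limitations and Future Work.** Theorem 3.3 has more hypotheses than the printed statement, which Proposition 4.1 shows to be unavoidable. It concerns injective models and says nothing about width or training. Our quotations and numbering refer to the arXiv preprint of [1]. An exact order for richer labelings, such as the pair of distances to the two endpoints, is left open.

## Appendix A. Proofs

### Proof of Theorem 3.3

Fix a graph with features. Define the **signature** of $e=(u,v)$ in a model by

$$s(e)=\Big(\chi^{k_\phi}_X(u),\ \chi^{k_\phi}_X(v),\ \big\{(\kappa_e(i),p_e(i)): i\in B_m(e)\big\}\Big).$$

The braces follow the chosen reading, and the third entry is omitted if $m=0$. Equation (1) and Definition 3.2 give:

> $(*)$ No model separates links with equal signatures. An injective model separates all links with different signatures.

By (W1), if $m=0$ then links with automorphic endpoints have equal signatures. This proves (P0).

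For the comparisons, $(*)$ reduces the task to showing $s_2\to s_1$. By (W2), $s_2$ determines the first two entries of $s_1$, so only the third remains.

**Case 1.** There is no third entry.

**Case 3.** The balls coincide, and $(\kappa_2,p_2)\to(\kappa_1,p_1)$ node by node, by (W2) and the hypotheses.

**Case 2.** Write $c^l$ for the colors computed from $h_2$, and put $W_{m,l}(e)=\{c^l(i): i\in B_m(e)\}$. Then $s_2\to W_{m_2,l_2}$. Since $h_2\to(h_1,p_1)$, (W2) shows that $W_{m_1,l_1}$ determines the third entry of $s_1$. So we need $W_{m_2,l_2}\to W_{m_1,l_1}$. Rounds can always be forgotten, because $c^{l+1}\to c^l$.

If $m_1<m_2$, then (b) holds, so a color shows the node's distance from the link. Discard the colors showing a distance above $m_1$, and forget $l_2-l_1$ rounds.

If $m_1\ge m_2$, apply the following step $m_1-m_2$ times, and then forget the remaining $(m_2+l_2)-(m_1+l_1)\ge0$ rounds:

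$$W_{m,l+1}\to W_{m+1,l}\qquad(l\ge l_1).\tag{2}$$

For sets, (2) holds because $B_{m+1}(e)$ consists of the nodes of $B_m(e)$ and their neighbors, and $c^{l+1}(i)$ lists the round-$l$ colors of $i$ and its neighbors.

For multisets, (b) holds, so $l\ge1$. A round-$l$ color $a$ therefore shows the distances from the link of a node and of all its neighbors. The colors at distance at most $m$ are counted by $W_{m,l}$. If $a$ shows distance $m+1$, it also shows the number $b(a)\ge1$ of the node's neighbors in $B_m(e)$. Counting the edges between $B_m(e)$ and the nodes of color $a$ from both sides gives

$$\#\{j: c^l(j)=a\}=\frac1{b(a)}\sum_{i\in B_m(e)}\#\{j\in N(i): c^l(j)=a\}.$$

The right side is determined by $W_{m,l+1}(e)$, which proves (2). $\square$

### Proof of Proposition 4.1

Features are constant in the examples constructed here.

**1.** Take the disjoint union of two triangles and two 4-cycles. Let $e$ have one endpoint in each triangle, and $e'$ one in each 4-cycle. Let $M_2$ be injective, with $k_\phi=k_\rho=m=1$ and constant $h,p$. The graph is 2-regular, so all 1-WL colors agree, and both balls have six nodes. By $(*)$, $M_2$ does not separate $e$ and $e'$ at any depth.

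By (W3), every injective $M_1$ with $k_\phi=3$ separates them. Taking $m_1=0$ refutes (P1). Giving $M_1$ the same $k_\rho,m,l,h,p$ as $M_2$ refutes (P2) and (P3).

**2.** On the cycle with nodes $\mathbb Z_{10}$, take $e=(0,4)$ and $e'=(0,5)$. These links are not automorphic, but all nodes are. Both balls of radius 1 have six nodes, whereas $|B_2(e)|=9$ and $|B_2(e')|=10$. With constant $h,p$ and any $k_\phi$, an injective model with $(m,l)=(2,1)$ therefore separates the links. A model of radius 1 with these inputs does not, at any depth.

**3.** Use the same two links. Neither has a common neighbor, and all node embeddings agree, so NCN gives them the same vector. ELPH counts the nodes at distance 2 from both endpoints. There is one for $e$ and none for $e'$.

**4.** Injectivity is needed because $g$ and $\psi$ could be zero. Item 1 shows that $k_{\phi,1}\le k_{\phi,2}$ is needed. Item 2 shows that the set reading is needed in 2(a), and $h_2\to d_e$ in 2(b). Theorem 4.2, proved below, shows that $l_1\le l_2$ is needed.

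For the remaining hypotheses, stay on $\mathbb Z_{10}$ and use injective models with $k_\phi=k_\rho=1$. Let $q_e$ indicate the nodes equidistant from the two endpoints. These are $1,6$ for the link $(0,2)$ and $2,7$ for $(0,4)$. There are none for $(0,5)$. A dash denotes a constant.

| Deleted hypothesis | Reading | $(h_1,p_1,m_1,l_1)$ | $(h_2,p_2,m_2,l_2)$ | Links |
|---|---|---|---|---|
| $l_1\ge1$ in 2(b) | multiset | $(d_e,-,2,0)$ | $(d_e,-,1,1)$ | $(0,4),(0,5)$ |
| $m_2\le m_1$ in 2(a) | set | $(q,-,1,0)$ | $(q,-,2,0)$ | $(0,2),(0,4)$ |
| $h_2\to p_1$ in 2 | set | $(-,q,2,0)$ | $(-,q,1,1)$ | $(0,4),(0,5)$ |
| $h_2\to h_1$ in 2 or 3 | set | $(q,-,1,1)$ | $(-,-,1,\ 1\text{ or free})$ | $(0,4),(0,5)$ |
| $(h_2,p_2)\to p_1$ in 3 | set | $(-,q,1,0)$ | $(-,-,1,\text{ free})$ | $(0,2),(0,4)$ |

In the first row, $M_1$ sees balls of sizes 9 and 10. For either link, $M_2$ sees two nodes labeled 0 with neighbor labels $1,1$, and four nodes labeled 1 with neighbor labels $0,2$.

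In the other rows, $M_1$ sees the value $q=1$ for the first link only. The model $M_2$ sees both values of $q$ for both links in the second row, and only constants in the last three. In every row, $(*)$ gives $M_1\not\le M_2$. $\square$

### Proof of Theorem 4.2

Sufficiency is case 2(b) of Theorem 3.3. For necessity, we construct non-automorphic links with automorphic endpoints such that $W_{m_2,l_2}$ agrees as a multiset, while $W_{m_1,l_1}$ differs as a set. By $(*)$, this settles both readings.

We use two facts, both immediate by induction. The color $c^l(i)$ depends only on the labeled ball of radius $l$ around $i$. It determines the multiset of label sequences along walks of length at most $l$ from $i$.

**Suppose $m_1+l_1>r:=m_2+l_2$.** On the cycle $\mathbb Z_{4r+4}$ with constant features, take $e=(0,2r+1)$ and $e'=(0,2r+2)$. All nodes are automorphic, but the links are not, since their endpoints are at different distances.

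For either link, the radius-$r$ balls around the two endpoints are disjoint arcs with distance labels $r,\dots,1,0,1,\dots,r$. Hence $W_{m_2,l_2}(e)=W_{m_2,l_2}(e')$.

For $e$, the adjacent nodes $r$ and $r+1$ both have distance label $r$. The node $\min(m_1,r)\in B_{m_1}(e)$ starts a walk of length at most $l_1$ through both of them. For $e'$, each distance label has the parity of its node, so adjacent labels always differ. Hence the sets $W_{m_1,l_1}$ differ.

**Suppose $l_1>l:=l_2$.** Build a ring with positions $\mathbb Z_8$. Put one node at each even position and two at each odd position, and join all nodes at consecutive positions. Attach two pendant paths of $l+1$ edges to each node at an odd position. All nodes have the same feature except the tips of these paths, which are red or blue:

- At positions 1 and 5, one node has two red tips and the other has two blue tips.
- At positions 3 and 7, each node has one red and one blue tip.

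Take $e=(0,2)$ and $e'=(2,4)$. The reflections $t\mapsto2-t$ and $t\mapsto6-t$ extend to automorphisms sending $0$ to $2$ and $2$ to $4$, respectively. So the links have automorphic endpoints.

If features are ignored, rotation by two positions carries $e$ to $e'$, and the four paths at an odd position are interchangeable. A ring node has no tip within distance $l$, and a path node has at most the tip of its own path. Thus $c^l(i)$ depends only on the position of $i$ relative to the link, its distance from the ring and, for a path node, the feature of its tip. Every odd position has two red and two blue tips. Hence $W_{m,l}(e)=W_{m,l}(e')$ for every $m$.

On the other hand, $c^{l_1}(i)$ shows whether $i$ is adjacent to both endpoints, since these are the nodes with distance label 0. It also shows how many walks of length $l+1$ lead from $i$ to a red node. The link $e$ has a common neighbor with two such walks, and $e'$ does not. So the links are not automorphic and, since $m_1\ge1$, the sets $W_{m_1,l_1}$ differ. $\square$

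### Proof of Proposition 4.3

Given $F_1\in M_1$, set $h_e(i)=F_1(e)$ for every node $i$. Let $\rho$ carry its input along as part of its output, let $\psi$ scale by 1, let AGG be the mean, and let COMB concatenate. The resulting $F_2\in M_2$ contains $F_1(e)$ as a block of coordinates, so it separates whatever $F_1$ separates.

This gives (P1)–(P3), in each of which $M_2$ has an AGG term. Claim (P0) does not involve $h$ and was proved above. $\square$
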